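# LOSS OF FAULT TOLERANCE IN FINITE-BATCH SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that trains on its own successes can lose the ability to recover from errors. The existing analysis of this *silent erosion* follows the expected update and finds that some seeds are safe. We ask whether a loop that samples finitely many episodes can end with an agent that both avoids errors and recovers from them. In the nominal–recovery model it cannot. Under weak gradient conflict, recovery is lost with probability one, for every seed, step size, and fixed batch size. Under strong conflict, recovery survives only if the agent learns to commit the error every time. We then study log-linear policies in arbitrary finite episodic MDPs. For almost every feature map, the loop never converges to a deterministic policy that tolerates every single mistake. The error-free policies on which it can settle are max-margin clones of their own error-free trajectories, and we characterize them. Two changes restore the missing limits: a centered update with the same expected direction, or batches that grow polynomially, with an exponent that we determine exactly.

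## 1 INTRODUCTION

A common way to improve an agent is to run it, keep the episodes that succeed, and clone them (Zelikman et al., 2022; Bousmalis et al., 2024). Anonymous (2026) showed that this loop can erode recovery while nominal success rises. In their model the outcome depends on the seed: weak recovery erodes, and recovery above a threshold improves forever. Since the expected cloning step is a policy-gradient step, the same thresholds describe reinforcement learning.

However, that analysis omits sampling noise, which does not become negligible as the agent improves. The loop learns only from mistakes that end in failure. A mistake from which the agent recovers passes the filter and is cloned, so it contributes noise. Good recovery therefore suppresses the signal and leaves the noise in place. This raises a question that the expected update cannot answer: *can self-improvement maintain two lines of defense against the same failure?* Our contributions are as follows:

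- We determine the almost-sure outcomes of the sampled loop in the nominal–recovery model. Under weak conflict no seed is safe (Theorem 1).
- In every finite episodic MDP, we show that the loop with generic features cannot converge to a deterministic fault-tolerant policy (Theorem 2).
- We characterize the error-free policies on which the loop can settle. Their behavior after a mistake is an extrapolation from error-free states (Theorem 3).
- We show that centering restores the limits of the expected update, and we find the sharp growth exponent of the batch that does so without centering (Theorem 4).

## 2 THEORETICAL ANALYSIS

### 2.1 PRELIMINARIES

**The Sampled Loop.** We consider a finite MDP with an acyclic transition graph. Every trajectory $\tau$ ends in success or failure, and both outcomes are possible. The policy is $\pi_\theta(a\mid s)\propto e^{\theta\cdot\psi(s,a)}$, with features $\psi(s,a)\in\mathbb R^d$. We write $J(\theta)$ for its success probability, $F=1-J$ for its failure probability, and $S_\theta(\tau)=\sum_{(s,a)\in\tau}\nabla\log\pi_\theta(a\mid s)$ for the score. A subscript $g$ denotes evaluation at generation $g$. All proofs are in Appendix A.

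**Definition 1** (Filtered loop)**.** *Fix a seed $\theta_1$ and a step size $\eta>0$. Generation $g$ runs $\pi_{\theta_g}$ until it has collected $N_g$ successful trajectories $\tau_i$, and sets*

$$\theta_{g+1}=\theta_g+\Delta_g,\qquad \Delta_g=\frac{\eta}{N_g}\sum_{i=1}^{N_g}S_{\theta_g}(\tau_i).$$

*The batch is* fixed *if $N_g=N$ for all $g$. The* expected loop *replaces $\Delta_g$ by its mean $\eta\nabla\log J(\theta_g)$.*

### 2.2 The Fate of Recovery

**Definition 2** (Nominal–recovery MDP; Anonymous, 2026)**.** *An episode begins with a nominal decision. Action $a_{\rm nom}$ succeeds. The erroneous action $a_{\rm rec}$ succeeds directly with probability $1-p$, and with probability $p\in(0,1]$ it leads to a chain of three recovery states. In that chain $a_{\rm nom}$ fails, and three choices of $a_{\rm rec}$ succeed. The features of $a_{\rm nom}$ are zero. Those of $a_{\rm rec}$ are $\phi_n$ at the nominal decision and $\phi_r$ in the chain.*

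With $\sigma$ the logistic function, the nominal competence is $u=\sigma(-\theta\cdot\phi_n)$ and the recovery competence is $q=\sigma(\theta\cdot\phi_r)$. Let $c$ be the cosine between $\phi_n$ and $\phi_r$, and let $\rho=\|\phi_n\|/\|\phi_r\|$. For $0<c<1$, Anonymous (2026, Theorem 1) prove that $q_g$ increases forever in the expected loop once $3q^3/(1+q+q^2)>u\rho/c$.

**Theorem 1** (Outcomes of the sampled loop)**.** *Let $0<c<1$. For every seed, step size, and fixed batch size, the following hold.*

*(i)* Weak conflict. *If $c\rho<1$, then $(u_g,q_g)\to(1,0)$ almost surely.*

*(ii)* Strong conflict. *If $c\rho\ge1$, then almost surely $(u_g,q_g)\to(1,0)$ or $(u_g,q_g)\to(0,1)$. The first outcome has positive probability, and so does the second when $c\rho>1$.*

In every case $J_g=1-p(1-u_g)(1-q_g^3)\to1$, so task success hides the loss. Exactly one of the two competences survives.

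The mechanism is as follows. When $q$ is near one, the nominal error hardly affects success, and the nominal logit performs a nearly unbiased random walk. Shared features pass its fluctuations to the recovery logit. Under weak conflict, some fluctuation eventually carries recovery into the erosion regime for good.

### 2.3 From Harmless Slips to a Single Point of Failure

We return to a general MDP. Fix a deterministic policy $\pi^\star$, defined at all states, that succeeds with probability one.

**Definition 3** (Slips)**.** *A* slip *is a pair $(s,a)$ with $a\ne\pi^\star(s)$. Its vector is $x(s,a)=\psi(s,\pi^\star(s))-\psi(s,a)$. The slip is* on-path *if $\pi^\star$ visits $s$ with positive probability. An on-path slip is* fatal *if making it and then following $\pi^\star$ can fail, and* harmless *otherwise. The policy $\pi^\star$ is* fault-tolerant *if it has no fatal slip.*

Let $\mathcal C=\{v: v\cdot x>0\text{ for every slip vector }x\}$. We assume $\mathcal C\neq\emptyset$, since otherwise $\pi_\theta$ cannot approach $\pi^\star$. Put

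$$D(\theta)=\sum_{\text{on-path slips}}e^{-\theta\cdot x}.$$

When $D\le1$, it is within a constant factor of the probability that an episode contains a slip. Thus $F/D$ measures how often a slip ends in failure.

**Proposition 1** (Noise floor)**.** *There is $c_0>0$, depending only on the MDP, the features, and $\pi^\star$, such that for any step size and batch sizes, almost surely on the event $D_g\to0$,*

$$\frac{F_g}{D_g}\ \ge\ \frac{c_0\,\eta}{N_g\log(1/D_g)}\qquad\text{for infinitely many }g.$$

With a fixed batch, recovery therefore cannot keep failures more than logarithmically rarer than slips. This holds for all features. For generic features, fault tolerance is excluded at any rate of convergence.

**Theorem 2** (No fault-tolerant limit)**.** *Let $\pi^\star$ be fault-tolerant. Suppose that no slip vector is orthogonal to an on-path slip vector, as is the case for Lebesgue-almost every $\psi$. Then for every seed, step size, and fixed batch size, $\Pr(\pi_{\theta_g}\to\pi^\star)=0$.*

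The theorem does not require gradient conflict. It applies even when all the slip vectors are positively correlated.

To describe the limits that remain, let $x(\tau)$ be the sum of the slip vectors along $\tau$. Let $\mathcal Z=\{x(\tau):\tau\text{ fails}\}$, and let $\mathcal X$ be the set of on-path slip vectors. Define

$$w=\arg\min\{\|v\|: v\cdot z\ge1\ \ \forall z\in\mathcal Z\},\qquad w_{\rm clone}=\arg\min\{\|v\|: v\cdot x\ge1\ \ \forall x\in\mathcal X\},$$

$$\mu=\min\{w\cdot x: x\text{ is the vector of a harmless slip}\},\qquad \min\emptyset=\infty .$$

The vector $w$ may divide its margin against a failure between preventing a slip and recovering from it. The vector $w_{\rm clone}$ is the max-margin fit to error-free trajectories, and no off-path state enters its definition.

We say that a loop *settles on* $\pi^\star$ if $\theta_g/\log g$ converges to a point of $\mathcal C$. This is the usual scale for gradient methods with exponential tails (Soudry et al., 2018).

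**Theorem 3** (Limits are clones)**.** *Consider the filtered loop with any step size and fixed batch size.*

*(i) If it settles on $\pi^\star$ with positive probability, then $w=w_{\rm clone}\in\mathcal C$ and $\mu\ge1$. Almost surely on that event, $\theta_g/\log g\to w_{\rm clone}$.*

*(ii) If $w\in\mathcal C$ and $\mu>1$, it settles on $\pi^\star$ with positive probability from every seed.*

*(iii) For almost every $\psi$, it settles on $\pi^\star$ with positive probability if and only if $w=w_{\rm clone}\in\mathcal C$.*

Once the error-free behavior of such a limit is given, its behavior at every other state is determined. The recovery skill of the seed and the recoveries cloned along the way have no further influence on it.

## 3 Redundancy-Preserving Self-Improvement

The noise comes from successful episodes that contain a slip. It can be removed by centering or diluted by larger batches.

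**Centering.** The *centered loop* draws a fixed number $N\ge2$ of unfiltered rollouts, with success indicators $R_i$ of mean $\bar R$. It takes the leave-one-out step of Kool et al. (2019),

$$\Delta_g=\frac{\eta}{N-1}\sum_{i=1}^N(R_i-\bar R)\,S_{\theta_g}(\tau_i).$$

Its mean $\eta\nabla J$ has the same direction as the filtered mean, but a batch with no failure leaves $\theta$ unchanged.

**Growing batches.** Alternatively, we run the filtered loop with $N_g=\lceil Ng^\beta\rceil$, where $N\ge1$ and $\beta\ge0$.

Call $\pi^\star$ *attainable* if the loop, started at some generation from some parameter, settles on it with positive probability.

**Theorem 4** (The price of redundancy)**.** *Let $\eta>0$ be arbitrary.*

*(i) For the expected and centered loops, $\pi^\star$ is attainable if and only if $w\in\mathcal C$.*

*(ii) For the filtered loop, $\pi^\star$ is attainable if $w\in\mathcal C$ and $\beta>1-\mu$. It is not attainable if $w\notin\mathcal C$ or $\beta<1-\mu$.*

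*Under either sufficient condition, the loop started at generation $n$ from $w\log n$ satisfies $\theta_g/\log g\to w$ with probability tending to one as $n\to\infty$.*

The expected update thus needs each harmless slip to have positive margin under $w$. A fixed filtered batch needs margin at least one, and growing batches interpolate between the two requirements.

**The nominal–recovery model.** Let $\pi^\star$ be correct at both kinds of decision. Its only on-path slip is harmless, with vector $-\phi_n$, and $\mathcal Z=\{\phi_r-\phi_n\}$. Hence $w=(\phi_r-\phi_n)/\|\phi_r-\phi_n\|^2$, which lies in $\mathcal C$ exactly when $c<\min(\rho,1/\rho)$. The critical exponent is then

$$\beta^\star=1-\mu=\frac{1-c\rho}{1+\rho^2-2c\rho}.$$

For equal feature norms, $\beta^\star=1/2$ whatever the overlap. For $0<c<\min(\rho,1/\rho)$, there are seeds from which the centered loop perfects both competences with probability arbitrarily close to one. From the same seeds, the fixed-batch filtered loop loses recovery with probability one.

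## 4 RELATED WORK

The closest work is Anonymous (2026), whose model and expected-update formulas we use. Exact success conditioning improves the policy (Russo, 2026) and converges in value (Štrupl et al., 2022; Brun & Sun, 2026). Wang et al. (2026) allow finitely many fitting steps, for bandits in the infinite-sample limit. With sampling, Robertson et al. (2025) prove that tabular REINFORCE reaches optimal value at any constant step size, even with ties, among which the iterates need not select one action. We determine which of the equally successful policies can be limits under shared features, where the ties are created by the learned recovery itself.

Baselines can change the limits of natural policy gradient (Chung et al., 2021; Mei et al., 2022). The noise-to-signal ratio of REINFORCE can diverge near an optimum (Han & Yang, 2026), and training only on failures empirically preserves diversity (Zhu et al., 2025). In separable classification, constant-step SGD has the same max-margin limit as gradient descent (Soudry et al., 2018; Nacson et al., 2019). Theorems 3 and 4 show that this agreement fails for self-generated data. For recursive estimation without a filter, Xu et al. (2025) prevent collapse through superlinear sample growth, whereas our critical exponent is below one.

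The intuition that one safeguard shelters another from selection, which then decays by drift, comes from evolutionary biology (Nowak et al., 1997; Frank, 2007; Lynch, 2012). Our proofs use the drift–variance comparison of Lamperti (1960) and the decomposition along the max-margin direction used by Soudry et al. (2018) and Ji & Telgarsky (2019).

## 5 CONCLUSION

Filtered cloning and centered policy gradient have the same expected direction but different limits. With a fixed batch and generic features, every deterministic error-free limit of filtered cloning has a fatal single slip. Centering removes this obstruction, as does batch growth above an explicit exponent.

These results are asymptotic and concern log-linear policies with one gradient step per generation. We give no bound on the waiting time in Theorem 1, which may be enormous for large $N/\eta$, and we do not offer it as an explanation of the ten-generation experiments of Anonymous (2026). The guarantees of Theorem 4 are local. The boundary $\beta=1-\mu$ remains open, as does the description of runs that do not settle in general MDPs.

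## A Theory: Auxiliary Results and Proofs

### A.1 Auxiliary Results

We write $\mathbb E_g$ for expectation given the past up to $\theta_g$, and $\Delta U=U_{g+1}-U_g$. The constant $C$ may change between occurrences and never depends on the generation. Scores are uniformly bounded, so every loop has bounded steps. We use four standard facts (Durrett, 2019, Chapter 4).

- **(M1)** A martingale with bounded increments almost surely tends to neither $+\infty$ nor $-\infty$. By the Doob decomposition, an adapted process $U$ with bounded increments almost surely does not tend to $+\infty$ on the event $\sum_g(\mathbb E_g\Delta U)^+<\infty$.
- **(M2)** A nonnegative supermartingale converges, and its conditional decrements are summable, almost surely. Started at $U_0$, it reaches level $b$ with probability at most $U_0/b$.
- **(M3)** For any event $\Omega$ determined by the run, $\mathbb E_g\mathbf 1_\Omega\to\mathbf 1_\Omega$ almost surely.
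- **(M4)** A square-integrable martingale with predictable quadratic variation $V_g$ almost surely converges on $V_\infty<\infty$ and is $o(V_g)$ on $V_\infty=\infty$.

Let $Q(\theta)=\sum_{\text{all slips}}e^{-\theta\cdot x}\ge D(\theta)$, and let $P_\theta(\tau)$ be the probability of a feasible trajectory $\tau$.

**Lemma 1** (Signal and noise)**.**

*(a) Always $P_\theta(\tau)\le e^{-\theta\cdot x(\tau)}$. If $Q\le1$, then $P_\theta(\tau)\ge e^{-\theta\cdot x(\tau)}/C$ and*

$$-\nabla F=\sum_{\tau\text{ fails}}P_\theta(\tau)\,x(\tau)+O(QF).$$

*(b) If $D\le1$, every loop has $\mathbb E_g\Delta_g=-\eta'\nabla F$ with $\eta\le\eta'\le C\eta$, and $\|\mathbb E_g\Delta_g\|\le C\eta F$.*

*(c) If $D\le1$, then $\mathbb E_g\|\Delta_g\|^2\le CF$ for the expected and centered loops, and $\mathbb E_g\|\Delta_g\|^2\le C(F+D/N_g)$ for the filtered loop.*

*(d) If $D\le1$, the filtered loop satisfies, for every $v$,*

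$$\mathbb E_g(v\cdot\Delta_g)^2\ge\frac{\eta^2}{N_g}\Big(\frac1C\sum_{\text{on-path slips}}e^{-\theta\cdot x}(v\cdot x)^2-CF\|v\|^2\Big).$$

*The constants in (a), (b), and (d) do not depend on $\eta$ or $N_g$.*

*Proof.* Put $\pi_\star(s)=\pi_\theta(\pi^\star(s)\mid s)$ and $x(s,\pi^\star(s))=0$. Then

$$\pi_\theta(a\mid s)=\pi_\star(s)e^{-\theta\cdot x(s,a)},\qquad S_\theta(\tau)=-x(\tau)+\sum_{s\in\tau}\sum_a\pi_\theta(a\mid s)\,x(s,a).\tag{1}$$

We have $\pi_\star\ge1/2$ at all states if $Q\le1$, and at on-path states if $D\le1$. Together with $\nabla F=\sum_{\tau\text{ fails}}P_\theta(\tau)S_\theta(\tau)$, this gives (a) and $\|\nabla F\|\le CF$. If $D\le1$, the slip-free trajectories give $J\ge1/C$. Since $\eta'$ is $\eta$ or $\eta/J$, (b) follows.

For (c), the expected loop is covered by (b), and a centered step vanishes unless a rollout fails. The first slip of an episode is on-path, so a slip occurs with probability at most $D$. A slip-free episode has score $O(D)$ by (1). Hence $\mathbb E[\|S\|^2\mid\text{success}]\le CD$, and independence within the batch gives the filtered bound.

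For (d), independence gives

$$\mathbb E_g(v\cdot\Delta_g)^2\ge\frac{\eta^2}{N_g}\mathbb E[(v\cdot S)^2\mid\text{success}]\ge\frac{\eta^2}{N_g}\big(\mathbb E(v\cdot S)^2-CF\|v\|^2\big).$$

Under the unconditioned law, the per-decision scores are martingale differences. Therefore $\mathbb E(v\cdot S)^2=\sum_s\Pr(\text{visit }s)\operatorname{Var}_{a\sim\pi_\theta(\cdot\mid s)}(v\cdot x(s,a))$. Each variance is at least $\pi_\star(s)\sum_a\pi_\theta(a\mid s)(v\cdot x(s,a))^2$, and each on-path state is visited with probability at least $1/C$. Now apply (1). □

The KKT conditions characterize $w$ as the feasible vector that is a nonnegative combination of its active constraints. In particular $w/\|w\|^2\in\operatorname{conv}\mathcal Z$. Writing $\theta=tw+\xi$ with $\xi\perp w$, we obtain

$$\min_{z\in\mathcal Z}\theta\cdot z\le t,\qquad\text{and for }t\ge0,\ z\in\mathcal Z:\quad e^{-\theta\cdot z}(\xi\cdot z)^+\le e^{-\theta\cdot z}(\theta\cdot z-t)^+\le e^{-t}.\tag{2}$$

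If $w=w_{\rm clone}$, the same statements hold with $\mathcal X$ in place of $\mathcal Z$.

**Lemma 2** (The only possible limit)**.** *For every loop, almost surely on the event that it settles on $\pi^\star$, we have $\theta_g/\log g\to w$.*

*Proof.* Let $v\in\mathcal C$ be the limit. Every failing trajectory contains a slip, so $\lambda=\min_{z\in\mathcal Z}v\cdot z>0$. Let $\mathcal Z_v$ be the set of minimizers. By Lemma 1(a), $F_g=g^{-\lambda+o(1)}$, and the distance from $-\nabla F_g/F_g$ to $\operatorname{conv}\mathcal Z_v$ tends to zero.

Suppose $v\notin\operatorname{cone}\mathcal Z_v$. Farkas' lemma gives $h$ with $h\cdot v>0$ and $h\cdot z\le0$ on $\mathcal Z_v$. After subtracting a small multiple of $v$ and perturbing, we may take all these inequalities strict and $h$ rational. Then $h\cdot\theta_g\to\infty$, although its drift is eventually negative. By (M1) this is a null event for each of the countably many $h$. Hence $v\in\operatorname{cone}\mathcal Z_v$, and the KKT conditions give $v=\lambda w$.

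Now $t_g=(\lambda+o(1))\log g$ has drift $g^{-\lambda+o(1)}$. If $\lambda>1$, the drift is summable. If $\lambda<1$, the martingale part of $t_g$ tends to $-\infty$. Both cases contradict (M1). □

**Lemma 3** (Stability)**.** *Let $w\in\mathcal C$, and for the filtered loop assume $\beta>1-\mu$. Fix $K_0$. Start the loop at generation $n$ from a point with $|t-\log n|\le1$ and $\|\xi\|^2\le K_0t$. Then $\theta_g/\log g\to w$ with probability $1-o(1)$ as $n\to\infty$, uniformly over such points.*

*Proof.* Choose $\delta\in(0,1/2)$ and put $\gamma=(1+\delta)/(1-\delta)$. For the filtered loop, take $\delta$ small enough that $\mu-\delta+\beta/\gamma\ge1$. For a large constant $K$, define

$$H_g=\frac{\|\xi_g\|^2+Kt_g}{t_g^{3/2}}+\frac{e^{(1-\delta)t_g}}{g^{1+\delta}}+\frac K{g^\delta},$$

and stop when $H_g>1$. Before stopping, $t\ge K^2$, $\|\xi\|\le t^{3/4}$, and $t\le\gamma\log g$. For large $K$, one step cannot make $t$ nonpositive. Since $w\in\mathcal C$, the quantity $Q$ is exponentially small in $t$. We claim that, with $C$ independent of all sufficiently large $K$,

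$$\frac{e^{-t}}C\le F\le Ce^{-(1-\delta)t},\qquad \frac FC\le\mathbb E_g\Delta t\le CF,\qquad \xi\cdot\mathbb E_g\Delta_g\le CF,\qquad \mathbb E_g\|\Delta_g\|^2\le CF.\tag{3}$$

The first three estimates follow from Lemma 1(a,b), from (2), and from $w\cdot z\ge1$. The last follows from Lemma 1(c) once we bound $D/N_g$ for the filtered loop. Fatal slips have vectors in $\mathcal Z$, so they contribute at most $CF$ to $D$. Harmless slips contribute at most $Ce^{-(\mu-\delta)t}$, while $N_g\ge g^\beta\ge e^{\beta t/\gamma}$. Thus $D/N_g\le CF+Ce^{-t}\le CF$.

As a function of $\theta$, the first term of $H$ has $\xi$-gradient $2\xi t^{-3/2}$ and $t$-derivative at most $-Kt^{-3/2}/2$. Within one step of $\theta_g$, its Hessian has norm at most $Ct^{-3/2}$, because $K\le t$. By (3), its drift is at most $(C-K/C)Ft^{-3/2}$, which is negative for large $K$.

Also by (3), $\mathbb E_g\Delta e^{(1-\delta)t}\le Ce^{(1-\delta)t}F\le C$. The second term of $H$ therefore has drift at most $Cg^{-1-\delta}$, while the third decreases by at least $K\delta g^{-1-\delta}/4$. For large $K$, the stopped process $H$ is thus a nonnegative supermartingale. Since $H_n=o(1)$, (M2) shows that it never stops with probability $1-o(1)$.

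On that event let $\Phi_g=\sum_{n\le j<g}\mathbb E_j\Delta t$. By (3), the martingale part of $t_g$ has predictable quadratic variation at most $C\Phi_g$. If $\Phi_g$ were bounded, $t_g$ would converge by (M4), and (3) would bound its drift away from zero, a contradiction. So $\Phi_g\to\infty$, and $t_g=(1+o(1))\Phi_g$ by (M4).

Since $\|\xi_g\|=o(t_g)$, we now have $\Delta\Phi=e^{-(1+o(1))\Phi_g}$. For each $\zeta\in(0,1)$, the increments of $e^{(1+\zeta)\Phi_g}$ are eventually at least one, and those of $e^{(1-\zeta)\Phi_g}$ are eventually at most one. Hence $\Phi_g/\log g\to1$, and $\theta_g/\log g\to w$. □

### A.2 Proof of Theorem 1

By rescaling $\theta$ and $\eta$, assume $\|\phi_r\|=1$. Put

$$A=-\theta\cdot\phi_n,\quad B=\theta\cdot\phi_r,\quad \epsilon=1-u,\quad f=p(1-q^3),\quad k=c\rho,\quad \kappa=c/\rho .$$

Then $u=\sigma(A)$, $q=\sigma(B)$, and $J=1-\epsilon f\ge\max(u,q^3)$. A retained episode contains the nominal error with probability $y=\epsilon(1-f)/J\le\epsilon$, and $1-y=u/J$.

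Suppose that $n_e$ episodes of the batch contain the error and $n_r$ traverse the recovery chain. Then

$$\Delta A=\rho^2X-kY,\qquad\Delta B=-kX+Y,\qquad X=\eta\Big(\epsilon-\frac{n_e}N\Big),\quad Y=3\eta(1-q)\frac{n_r}N,$$

$$\mathbb E_gX=\frac{\eta\,\epsilon uf}J,\qquad \mathbb E_gY=\frac{3\eta\,p\,\epsilon\,q^3(1-q)}J.\tag{4}$$

We have $\Delta(B+\kappa A)=(1-c^2)Y$ and $\Delta(A+kB)=\rho^2(1-c^2)X$. Consequently,

$$B+\kappa A\ \text{ is nondecreasing},\qquad A+kB\ \text{ is a submartingale}.\tag{5}$$

Let *erosion* be the event $\{A_g\to\infty,\ B_g\to-\infty\}$.

**Step 1: almost surely, either erosion occurs or $B_g\to\infty$.** By (M3), it suffices to show that for each $M$, the conditional probability of erosion is bounded away from zero whenever $B_g\le M$.

By (5), $A_g\ge A_1+(B_1-B_g)/\kappa$. We can therefore choose $L>0$ so that $B\le-L$ forces $u\ge1/2$ and, by (4), $\mathbb E_g\Delta B\le-\eta pk\epsilon/4$. Also $\mathbb E_g(\Delta B)^2\le C\epsilon$, because $\Pr(n_e>0)\le N\epsilon$ and $|\Delta B|=k\eta\epsilon$ when $n_e=0$. For a small $\lambda>0$, it follows that

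$$\mathbb E_ge^{\lambda\Delta B}\le1+\lambda\mathbb E_g\Delta B+\lambda^2\mathbb E_g(\Delta B)^2\le1-\epsilon/C\qquad\text{when }B\le-L.$$

Start from $B\le-L-1$. By (M2), with probability at least $1-e^{-\lambda}$, the process $B_g$ never exceeds $-L$, the sequence $e^{\lambda B_g}$ converges, and $\sum_g\epsilon_ge^{\lambda B_g}<\infty$.

If $B_g$ had a finite limit, then $\sum\epsilon_g<\infty$, and so $A_g\to\infty$. Since $\mathbb E_g\Delta A\le\rho^2\eta\epsilon_g$, this contradicts (M1). Hence $B_g\to-\infty$, and $A_g\to\infty$ by (5).

It remains to reach $B\le-L-1$ from $B\le M$, where (5) bounds $u$ away from zero. A batch without errors has probability at least $u^N\ge e^{-C\epsilon}$. It lowers $B$ by $k\eta\epsilon$ and raises $A$ by $\rho^2\eta\epsilon$. Along a run of such batches $\sum\epsilon_g$ diverges, since otherwise $A_g$ would be bounded and $\epsilon_g$ would not vanish. The run therefore reaches $B\le-L-1$, at which time the accumulated sum of the $\epsilon_g$ is at most $(|M|+L+1)/(k\eta)+1$. Its probability is thus bounded below, which completes Step 1. Taking $M=B_1$ also shows that erosion has positive probability.

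**Step 2: if $0<m<\min(1,1/\kappa)$, then almost surely on $B_g\to\infty$ we have $A_g<-mB_g$ for all large $g$.** Put $\omega=(1-m)/2$ and $\delta=\omega\kappa$. Suppose that $B_n>0$ and $A_n\ge-mB_n$. Consider $g\ge n$ with $0\le B_g\le(1+\delta)B_n$. By (5),

$$A_g\ge-mB_n-(B_g-B_n)/\kappa .$$

If $B_g\le B_n$, the right side is at least $-mB_g$. Otherwise it is at least $-(m+\omega)B_g$. In both cases $A_g+B_g\ge\omega B_g$, so (4) gives

$$\mathbb E_g\Delta B\le\mathbb E_gY\le3\eta\epsilon e^{-B}=3\eta\epsilon u(1+e^{-A})e^{-B}\le6\eta\,\epsilon u\,e^{-\omega B}.\tag{6}$$

Up to an additive constant, $\Delta B$ is $\eta$ times the mean of $N$ independent variables. Each is $0$ with probability $1-y$ and at least $k$ otherwise. Since $1-f\ge q^3\ge1/8$,

$$\mathbb E_g(\Delta B)^2\ge\frac{\eta^2k^2}Ny(1-y)\ge\frac{\eta^2k^2}{8N}\,\epsilon u.\tag{7}$$

Let $G(B)=B-e^{-\omega B/2}$. Taylor's formula, bounded steps, (6), and (7) yield

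$$\mathbb E_g\Delta G(B)\le\epsilon u\big(12\eta e^{-\omega B}-e^{-\omega B/2}/C\big).$$

This is nonpositive for $B\ge M_0$, where $M_0$ does not depend on $n$. Enlarge $M_0$ so that $G\ge0$ within one step of $[M_0,\infty)$. If $B_n\ge\max(M_0,2/\delta)$, then by (M2) the process first leaves $[M_0,(1+\delta)B_n]$ through the top with conditional probability at most

$$\frac{G(B_n)}{G((1+\delta)B_n)}\le\frac{B_n}{(1+\delta)B_n-1}\le\frac1{1+\delta/2}.$$

Let $\Omega_j$ be the event that $B_g\to\infty$ and $B_g\ge M_0$ for all $g\ge j$. At every $n\ge j$ of the kind just considered, $\mathbb E_n\mathbf 1_{\Omega_j}\le1/(1+\delta/2)$. By (M3), almost surely on $\Omega_j$ there are only finitely many such $n$. A union over $j$ completes Step 2.

**Step 3: conclusion.** Let $k<1$. Since $k<1/\kappa$, we can choose $m>k$ in Step 2. On $B_g\to\infty$ we then have $A_g+kB_g\to-\infty$, which is a null event by (5) and (M1). Step 1 now gives (i).

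For $k\ge1$, Step 2 shows that $B_g\to\infty$ forces $A_g\to-\infty$, which gives the dichotomy in (ii). Finally, let $k>1$ and let $\pi^\star$ take $a_{\rm rec}$ everywhere. This policy always succeeds, $\mathcal Z=\{\phi_r\}$, and its only harmless slip has vector $\phi_n$. Hence $w=\phi_r\in\mathcal C$ and $\mu=k>1$. By Theorem 3(ii), whose proof does not use Theorem 1, the second outcome has positive probability. □

### A.3 Proof of Proposition 1

The function $L=-\log D$ is concave and Lipschitz. Its gradient $\bar x$ is the average of the on-path slip vectors with weights $e^{-\theta\cdot x}/D$. Since $\mathcal C\ne\emptyset$, the norm of $\bar x$ is bounded away from zero. By Jensen's inequality, $\sum e^{-\theta\cdot x}(\bar x\cdot x)^2\ge D\|\bar x\|^4$.

Suppose that $L$ is large and $F<c_0\eta D/(N_gL)$. Then $F/D$ is small, and Lemma 1(b,d) gives

$$\bar x\cdot\mathbb E_g\Delta_g\le C_1\eta F,\qquad\mathbb E_g(\bar x\cdot\Delta_g)^2\ge\frac{\eta^2D}{C_1N_g},$$

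where $C_1$ is independent of $\eta$, $N_g$, and $c_0$. Concavity of $L$ and the inequality $\log(1+r)\le r-r^2/4$ for $|r|\le1/2$ imply

$$\mathbb E_g\Delta\log L\le\mathbb E_g\log\Big(1+\frac{\bar x\cdot\Delta_g}L\Big)\le\frac{C_1\eta F}L-\frac{\eta^2D}{4C_1N_gL^2}.$$

This is nonpositive for $c_0=1/(4C_1^2)$. If $D_g\to0$ and the claimed inequality holds only finitely often, then $\log\max(L_g,1)$ tends to infinity with bounded increments and eventually nonpositive drift. By (M1), this has probability zero. □

### A.4 Proof of Theorem 2

On the event $\pi_{\theta_g}\to\pi^\star$ we have $Q_g\to0$. By fault tolerance, every failing trajectory contains at least two slips, of which the first is on-path. Lemma 1(a) therefore gives $F\le CDQ$ when $Q\le1$.

Let $x'$ be any slip vector. The non-orthogonality assumption and Lemma 1(d) give $\mathbb E_g(x'\cdot\Delta_g)^2\ge D/C$ once $Q$ is small. On a bounded interval, $e^{-r}\ge1-r+r^2/C$. Hence, for small $Q$,

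$$\mathbb E_g\Delta e^{-\theta\cdot x'/2}\ge e^{-\theta\cdot x'/2}\,(D/C-CF)\ge e^{-\theta\cdot x'/2}\,D/(2C).$$

Put $U=\sum_{\text{all slips}}e^{-\theta\cdot x'/2}$, so that $U\ge Q$ when $Q\le1$. Summing over $x'$ gives $\mathbb E_g\Delta U\ge DQ/C\ge F/C$ for small $Q$.

The bounded process $\min(U_g,1)$ thus eventually has drift at least $F_g/C$. If $\sum F_g=\infty$, its martingale part tends to $-\infty$. By (M1), we therefore have $\sum F_g<\infty$ almost surely on our event.

Concavity of $L=-\log D$ and Lemma 1(b) now give $\mathbb E_g\Delta L\le CF_g$ for large $g$, which is summable. By (M1), $L_g$ cannot tend to infinity. This contradicts $D_g\to0$. □

### A.5 Proof of Theorem 3

**(i)** By Lemma 2, $w\in\mathcal C$ and $\theta_g/\log g\to w$ on the event of settling. There $F_g=g^{-1+o(1)}$ and $\log(1/D_g)=O(\log g)$. If $\mu<\infty$, then also $D_g\ge g^{-\mu-o(1)}$, and Proposition 1 gives

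$$N_g\ge g^{1-\mu-o(1)}\qquad\text{for infinitely many }g.\tag{8}$$

This derivation holds for arbitrary batch sizes. For a fixed batch it yields $\mu\ge1$.

The vectors of fatal slips lie in $\mathcal Z$, so $w\cdot x\ge1$ for all $x\in\mathcal X$. Consider a failing trajectory with $w\cdot x(\tau)=1$. Its first slip is on-path and has margin at least one. Any further slip would add positive margin, because $w\in\mathcal C$. So the trajectory has exactly one slip, which is fatal. Thus $w$ is feasible for $\mathcal X$ and is a nonnegative combination of vectors of $\mathcal X$ with margin one. The KKT conditions give $w=w_{\rm clone}$.

**(ii)** The preceding paragraph used only $w\in\mathcal C$ and $\mu\ge1$. Hence $w=w_{\rm clone}$, and (2) holds for $\mathcal X$. We construct a sequence of batches that leads to a starting point for Lemma 3.

At each generation, choose an on-path slip minimizing $\theta\cdot x$ and a slip-free trajectory $\tau$ through its state. Let every episode of the batch equal $\tau$. Any finite sequence of such batches has positive probability. By (1),

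$$\Delta_g=\eta\sum_{s\in\tau}\sum_{a\ne\pi^\star(s)}\pi_\theta(a\mid s)\,x(s,a).$$

Let $W$ be the sum of the probabilities in this expression. By (2), $W\ge\sigma(-\min_{x\in\mathcal X}\theta\cdot x)\ge\sigma(-t)$. Also $\Delta t\ge\eta W/\|w\|^2$, so $t$ increases to infinity.

Once $t\ge0$, (2) gives $\xi\cdot\Delta_g\le Ce^{-t}\le CW$. Moreover $\|\Delta_g\|^2\le CW$. Hence $\Delta\|\xi\|^2\le C\Delta t$, and eventually $\|\xi\|^2\le K_0t$ for a constant $K_0$.

With a fixed batch the loop is time-homogeneous, so we may relabel the current generation as $n=\lceil e^t\rceil$. For large $t$, Lemma 3 with $\beta=0$ gives settling with conditional probability at least $1/2$.

**(iii)** Necessity is (i). Conversely, let $w=w_{\rm clone}\in\mathcal C$. Then $\mu\ge1$, and the argument in (i) shows that $w$ is the max-margin vector of the fatal slips alone.

Whether a slip is fatal does not depend on $\psi$, and the linear map from $\psi$ to the list of slip vectors is surjective. Once the fatal vectors are fixed, $\mu=1$ requires some harmless vector to lie in a fixed hyperplane. By Fubini's theorem, this occurs only for a null set of $\psi$. Outside that set $\mu>1$, and (ii) applies. □

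### A.6 Proof of Theorem 4

By Lemma 2, attainability requires $w\in\mathcal C$ for every loop. For the filtered loop with $N_g=\lceil Ng^\beta\rceil$, inequality (8) further requires $\beta\ge1-\mu$. The sufficiency statements and the final assertion follow from Lemma 3 with $t=\log n$ and $\xi=0$. □
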